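\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wf}{\widehat f}
\newcommand{\wR}{\widehat R}
\newcommand{\med}{\operatorname{med}}

\title{Optimal PAC Bounds With Few Leave-One-Out Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ} showed that a symmetric predictor with leave-one-out error at most $M$ can be converted into a learner whose risk is $O((M+\log(1/\delta))/n)$ with probability $1-\delta$. Their conversion trains the predictor $3n/4$ times. We determine how many such calls are needed.

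For any bounded loss, and without symmetry, we give a conversion that makes $k$ calls and has risk $O((M\delta^{-1/k}+\log(1/\delta))/n)$. It reaches the optimal PAC bound with
\[
k=\Theta\left(\frac{\log(1/\delta)}{\log\bigl(2+\log(1/\delta)/M\bigr)}\right)
\]
calls, and a variant does so with at most two calls on average. We prove that this worst-case number of calls is necessary for every conversion, even one that chooses its training sets adaptively, invents examples, and combines the answers arbitrarily. For large $n$, the risk bound is optimal for each $k$.

We also show that the same number of calls suffices without randomness or validation: one may vote over equally spaced prefixes of the sample. This applies to multiclass classification, partial hypothesis classes, and bounded regression.
\end{abstract}

\section{Introduction}

In realizable prediction, a learner observes $n$ independent examples labelled by an unknown member of a class $\mathcal H$. It must return a function whose risk is small with probability at least $1-\delta$. Throughout the paper we write
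\[
L=\log(2/\delta).
\]
For binary classes of VC dimension $d$, the optimal risk is of order $(d+L)/n$ \cite{EHKV,Hanneke}. The standard ways to attain it run a base algorithm several times and combine the results. When the base algorithm is empirical risk minimization (ERM), the number of runs has been reduced from polynomial in $n$ \cite{Hanneke}, to $O(\log(n/\delta))$ \cite{Larsen}, and finally to three \cite{AHLZ,RZ}.

In multiclass classification and for partial hypothesis classes, ERM can fail. One then uses a predictor $\wf$ with small leave-one-out error, such as the one-inclusion graph algorithm \cite{HLW}. Suppose that this error is at most $M$ on every realizable sample, and that $\wf$ is symmetric. The main theorem of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite[Theorem 2.1]{ACSZ} bounds the average risk $R$ of $\wf$ over prefixes $S_{\le t}$ of the sample: with probability at least $1-\delta$,
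\begin{equation}\label{eq:source}
\frac{4}{3n}\sum_{t=n/4}^{n-1}R\bigl(\wf(\cdot\,;S_{\le t})\bigr)\le C\,\frac{M+L}{n}.
\end{equation}
The right-hand side is optimal up to the constant. The left-hand side, however, involves $3n/4$ trained predictors.

What can be achieved with only $k$ calls to $\wf$? For $k\le L$, two bounds follow quickly from earlier work. Classical confidence boosting \cite{HLW} trains on $k$ disjoint samples and validates on another. Alternatively, one can draw $k$ of the prefixes in \eqref{eq:source} at random and validate on fresh data. By Markov's inequality, these methods have risks of order at most
\[
\frac{kM\delta^{-1/k}+L}{n}\qquad\text{and}\qquad\frac{(M+L)\,\delta^{-1/k}}{n},
\]
respectively. The second bound becomes optimal at $k\asymp L$. Our main result is that the correct trade-off is
\begin{equation}\label{eq:tradeoff}
\frac{M\delta^{-1/k}+L}{n}.
\end{equation}
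More precisely, we prove the following.
\begin{enumerate}
\item \textbf{An optimal conversion.} The bound \eqref{eq:tradeoff} is attained for every bounded loss by a conversion that returns a single trained predictor and does not require symmetry (Theorem~\ref{thm:main}).
\item \textbf{A matching lower bound.} No conversion improves on \eqref{eq:tradeoff} for all bounded losses once $n\ge k\delta^{-1/k}$ (Theorem~\ref{thm:lower}). The optimal PAC bound requires $\Theta(L/\log(2+L/M))$ calls, already in binary classification (Corollary~\ref{cor:calls}). In particular, the majority-of-three theorem for ERM has no analogue for general one-inclusion graph predictors.
\item \textbf{Sparse suffixes.} We extend \eqref{eq:source} to $k$ equally spaced prefixes (Theorem~\ref{thm:suffix}). This gives deterministic votes with the optimal risk and the optimal number of voters, up to constants.
\end{enumerate}

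Section~\ref{sec:results} states the results and their applications. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:proofs} proves the three theorems.

\section{Main results}\label{sec:results}

\subsection{Notation}

Fix an instance space $\mathcal X$, a label space $\mathcal Y$, a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. A sample or a distribution is \emph{realizable} if it is labelled by some member of $\mathcal H$. The risk of $h$ under $P$ is $R(h)=\E_{(X,Y)\sim P}\,\ell(h(X),Y)$. A predictor $\wf$ maps a sample $S$ to a function $\wf(\cdot\,;S)$. We write $S^{-i}$ for $S$ without its $i$-th example and $S_{\le t}$ for its first $t$ examples. Logarithms are natural, $c$ and $C$ denote positive absolute constants, and all maps are assumed measurable. In the upper bounds, $n$ is a multiple of four.

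\subsection{Assumptions}

We use the two conditions of \cite{ACSZ}. The second is needed only for Theorem~\ref{thm:suffix}.

\begin{assumption}\label{as:loo}
There is $M>0$ such that every realizable sample $S=((x_i,y_i))_{i=1}^t$ with $t\le n$ satisfies
\[
\sum_{i=1}^t\ell\bigl(\wf(x_i;S^{-i}),y_i\bigr)\le M.
\]
\end{assumption}

\begin{assumption}\label{as:sym}
The function $\wf(\cdot\,;S)$ does not depend on the order of the examples in $S$.
\end{assumption}

The lower bound concerns the following class of algorithms.

\begin{definition}
For $k\ge1$, a \emph{$k$-call conversion} is a randomized algorithm that knows $\mathcal X,\mathcal Y,\ell,n,M,\delta$ and receives $S\sim P^n$. At most $k$ times, it submits a finite labelled sample $S'$ and receives the entire function $\wf(\cdot\,;S')$. The sample $S'$ need not be realizable or be taken from $S$. The conversion then outputs an arbitrary function. It is \emph{non-adaptive} if it chooses all its calls before seeing any answer.
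\end{definition}

A conversion is not told $\mathcal H$, since otherwise it could build its own predictor and make no calls. Its computation is unrestricted. Suffix averaging, bagging, and confidence boosting are all non-adaptive conversions.

\subsection{Main result}

A \emph{trial} puts $S$ in a uniformly random order, trains $\wf$ on the first half, and records the average loss on the second half. We call this loss the \emph{score}. Different trials use independent orders of the same sample.

\begin{theorem}\label{thm:main}
Let $\wf$ satisfy Assumption~\ref{as:loo}, let $P$ be realizable, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Run $k$ trials and return a function $h$ with the smallest score. With probability at least $1-\delta$,
\[
R(h)\le\frac{3.2}{n}\left(M\Bigl(\frac2\delta\Bigr)^{1/k}+\log\frac{2k}{\delta}\right).
\]
\item[(b)] Run trials until a score is at most $4M/n$, and return the function $h$ of that trial. The expected number of trials is at most two, and with probability at least $1-\delta$,
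\[
R(h)\le\frac{3.2}{n}\left(2M+\log\frac2\delta\right).
\]
\end{enumerate}
\end{theorem}

Using $\min\{k,\lceil L\rceil\}$ trials in part (a) gives \eqref{eq:tradeoff} up to a constant, for every $k$. The proof is short. Because Assumption~\ref{as:loo} holds for \emph{every} sample, the trials are independent chances of a low score even after we condition on $S$. Most of the work lies in showing that nothing better is possible.

\begin{theorem}\label{thm:lower}
Let $n,M,k\ge1$ be integers, $\delta\in(0,1/8]$, $\mathcal X=\{0,1,2,\dots\}$, and $\mathcal Y=\{0,1\}$. For every $k$-call conversion there are a class, a realizable distribution, and a predictor satisfying Assumptions~\ref{as:loo} and~\ref{as:sym} at all sample sizes, such that the output $h$ satisfies
\[
R(h)\ge c\min\left\{1,\ \frac{M\delta^{-1/(\kappa k)}+L}{n}\right\}
\]
with probability greater than $\delta$. This holds in each of the following cases:
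\begin{enumerate}
\item[(i)] $\kappa=1$, for the $0/1$ loss, if $k\le M$;
\item[(ii)] $\kappa=1$, for the $0/1$ loss, if the conversion is non-adaptive;
\item[(iii)] $\kappa=3$, for the $0/1$ loss, with no restriction;
\item[(iv)] $\kappa=1$, for a suitable multiple of the $0/1$ loss, if $n\ge k\delta^{-1/k}$.
\end{enumerate}
\end{theorem}

We do not know the best value of $\kappa$ in case (iii). It affects the number of calls only by a constant factor.

\begin{corollary}\label{cor:calls}
Let $M\ge1$ be an integer, $\delta\le1/8$, and $C(M+L)/n\le\varepsilon\le1/C$ for a large enough constant $C$. Let $k^*$ be the least $k$ for which some $k$-call conversion guarantees risk at most $\varepsilon$ with probability at least $1-\delta$ under Assumptions~\ref{as:loo} and~\ref{as:sym}. Then
\[
\frac{L}{8\log(n\varepsilon/M)}\le k^*\le\left\lceil\frac{2L}{\log(n\varepsilon/M)}\right\rceil .
\]
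The upper bound holds for every bounded loss, and the lower bound holds for binary classification.
\end{corollary}

Taking $\varepsilon=C(M+L)/n$ gives $k^*=\Theta(L/\log(2+L/M))$.

Suffix averaging uses neither randomness nor validation. Our last theorem keeps both features. For $1\le k\le3n/4$, set
\begin{equation}\label{eq:prefixes}
b=\left\lfloor\frac{3n}{4k}\right\rfloor,\qquad t_j=\frac n4+(j-1)b,\qquad h_j=\wf(\cdot\,;S_{\le t_j}).
\end{equation}
Let $\med_j a_j$ denote the $\lceil k/2\rceil$-th largest of $a_1,\dots,a_k$.

\begin{theorem}\label{thm:suffix}
Let $\wf$ satisfy Assumptions~\ref{as:loo} and~\ref{as:sym}, let $P$ be realizable, and fix $\delta\in(0,1)$ and $\tau>0$. Each of the following holds with probability at least $1-\delta$:
\begin{align}
\frac1k\sum_{j=1}^k\min\{R(h_j),\tau\}&\le48\,\frac{M+L}{n}+\frac{12\tau L}{k},\label{eq:trunc}\\
\E_{(X,Y)\sim P}\bigl[\med_j\ell(h_j(X),Y)\bigr]&\le C\,\frac{M\delta^{-3/k}+L}{n}.\label{eq:med}
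\end{align}
\end{theorem}

The case $k=3n/4$, $\tau=1$ of \eqref{eq:trunc} is \eqref{eq:source}, with a larger constant. The right-hand side of \eqref{eq:med} is already $O((M+L)/n)$ when $k$ equals
\[
k_0(M)=\min\left\{\frac{3n}4,\ \left\lceil\frac{3L}{\log(2+L/M)}\right\rceil\right\}.
\]

\subsection{Classification}

For the $0/1$ loss, the one-inclusion hypergraph algorithm is symmetric and satisfies Assumption~\ref{as:loo} with $M=d$, for any integer $d\ge1$ that bounds the one-inclusion hypergraph density on samples of size at most $n$ \cite[Appendix A]{ACSZ}. For binary and partial binary classes, the VC dimension is such a bound.

\begin{corollary}\label{cor:class}
In binary, partial, and multiclass classification, the plurality vote of the $k_0(d)$ one-inclusion predictors in \eqref{eq:prefixes} has risk $O((d+L)/n)$ with probability at least $1-\delta$.
\end{corollary}

The hard predictors in Theorem~\ref{thm:lower} can themselves be taken to be one-inclusion graph algorithms.

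\begin{corollary}\label{cor:oig}
Suppose that a conversion submits only examples from $S$. Then cases (i)--(iii) of Theorem~\ref{thm:lower} hold with a class of VC dimension $M$ and a one-inclusion graph algorithm whose orientations have out-degree at most $M$.
\end{corollary}

Thus no rule that combines a bounded number of one-inclusion graph predictors, trained on subsamples, is PAC optimal for all classes and all such orientations.

\subsection{Bounded regression}

Let $\mathcal Y=[0,1]$ with the absolute loss, and let $V_\gamma$ be the $V_\gamma$-dimension of $\mathcal H$ at a scale $\gamma\in(0,1)$. There is a symmetric predictor whose leave-one-out error on realizable samples of size $t$ is at most $(t+1)\gamma+V_\gamma$ \cite[Section 2.5]{ACSZ}.

\begin{corollary}\label{cor:reg}
Let $M=(n+1)\gamma+V_\gamma$. For this predictor, the pointwise median of the $k_0(M)$ functions in \eqref{eq:prefixes} has risk $O(\gamma+(V_\gamma+L)/n)$ with probability at least $1-\delta$.
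\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{The number of calls in optimal PAC learning.}
The learners of Hanneke \cite{Hanneke} and Larsen \cite{Larsen} vote over ERM classifiers. Aden-Ali, H{\o}gsgaard, Larsen, and Zhivotovskiy \cite{AHLZ} proved that a majority of three is optimal in expectation, and Rawal and Zhivotovskiy \cite{RZ} proved the optimal high-probability bound. These results start from ERM, whose risk already has an exponential tail. A leave-one-out bound provides no such tail.

\paragraph{Suffix averaging.}
The conversion of \cite{ACSZ} is used in recent optimal bounds for multiclass learning \cite{Pabbaraju} and has been adapted to agnostic learning \cite{DKY,MQZ}. Montasser \cite{Montasser} and Altabaa, Lafferty, and Montasser \cite{ALM} apply it to bagged predictors and then sparsify the resulting average. Our proof of Theorem~\ref{thm:suffix} applies the forward and reverse martingales of \cite{ACSZ} to blocks of examples. The reverse argument appears earlier in \cite{WHGS}.

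\paragraph{Confidence boosting and hold-out estimates.}
Selecting among repeated runs by validation is classical \cite{HLW}. So is the study of several hold-out estimates formed from one sample; see Blum, Kalai, and Langford \cite{BKL}. Theorem~\ref{thm:main} combines these ideas with the permutation argument of \cite{HLW}.

\paragraph{Lower bounds.}
The paper \cite{NotOpt} shows that Markov's inequality can be tight for a single one-inclusion graph algorithm, using Varshamov--Tenengolts codes to choose the bad training sets. We take the idea of a checksum from there, and case (i) of Theorem~\ref{thm:lower} extends it directly. Cases (ii) and (iii) need different constructions. Hiding a random target behind a random oracle is a standard device in lower bounds for boosting \cite{Freund,KL}. We are not aware of earlier lower bounds for conversions that make several calls to a leave-one-out predictor.

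\section{Proofs of main results}\label{sec:proofs}

We use the following standard martingale bounds, proved in Appendix~\ref{app:mart}.

\begin{lemma}\label{lem:mart}
Let $W_1,\dots,W_m\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, and let $\mu_j=\E[W_j\mid\mathcal F_{j-1}]$. For $u>0$, each of the inequalities
\[
\sum_jW_j\le2\sum_j\mu_j+u,\qquad\sum_j\mu_j\le1.6\Bigl(\sum_jW_j+u\Bigr)
\]
holds with probability at least $1-e^{-u}$.
\end{lemma}

\subsection{Upper bounds}

Assumption~\ref{as:loo} enters both upper bounds only through the next lemma.

\begin{lemma}[Random splits]\label{lem:split}
Put a fixed realizable sample of size $s\le n$ in a uniformly random order, and train $\wf$ on the first $t<s$ examples. The expected average loss on the other $s-t$ examples is at most $M/(t+1)$.
\end{lemma}

\begin{proof}
All held-out positions have the same expected loss, so consider position $t+1$. Let $S'=(z_1,\dots,z_{t+1})$ be the first $t+1$ examples. The pairs $((S')^{-i},z_i)$, for $i\le t+1$, all have the same distribution. The expected loss is therefore the expected leave-one-out error of $S'$ divided by $t+1$.
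\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ and $\wR$ be the function and the score of one trial. Given the order and the training half, the other $n/2$ examples are independent draws from $P$. Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:holdout}
\Pr\bigl[R(h)>1.6\,\wR+3.2\,u/n\bigr]\le e^{-u}.
\end{equation}
Given $S$, the trials are independent, and $\E[\wR\mid S]\le2M/n$ by Lemma~\ref{lem:split}. Hence, for $a\ge1$,
\begin{equation}\label{eq:markov}
\Pr\bigl[\text{the first $j$ scores all exceed }2aM/n\bigm|S\bigr]\le a^{-j}.
\end{equation}

For (a), apply \eqref{eq:markov} with $j=k$ and $a=(2/\delta)^{1/k}$. Apply \eqref{eq:holdout} to each trial with $u=\log(2k/\delta)$. A union bound finishes the proof.

For (b), use $a=2$. Given $S$, trial $j$ is reached with probability at most $2^{1-j}$, so the expected number of trials is at most two. Call a trial \emph{misleading} if the event in \eqref{eq:holdout} occurs with $u=L$. Given $S$, whether trial $j$ is misleading is independent of whether it is reached. The probability that some misleading trial is reached is therefore at most $\sum_{j\ge1}2^{1-j}e^{-L}=\delta$.
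\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suffix}]
Write $R_j=R(h_j)$, and let $\wR_j$ be the average loss of $h_j$ on examples $t_j+1,\dots,t_{j+1}$. Note that $t_{k+1}\le n$ and $kb\ge3n/8$. We control $\wR_j$ in both directions of time.

Let $\mathcal F_j$ be generated by $S_{\le t_{j+1}}$. Then $R_j$ is $\mathcal F_{j-1}$-measurable and $\wR_j$ is $\mathcal F_j$-measurable. Since $e^{-w}\le1-w/2$ on $[0,1]$, independence gives, for every $\sigma\ge1/b$,
\begin{equation}\label{eq:fwd}
\E\bigl[e^{-\wR_j/\sigma}\bigm|\mathcal F_{j-1}\bigr]\le\Bigl(1-\frac{R_j}{2b\sigma}\Bigr)^b\le e^{-R_j/(2\sigma)}.
\end{equation}
Let $\mathcal G_j$ consist of the events invariant under permutations of the first $t_j$ examples, so that $\mathcal G_{k+1}\subseteq\dots\subseteq\mathcal G_1$. By Assumption~\ref{as:sym}, $\wR_j$ is $\mathcal G_j$-measurable. Conditioning on $\mathcal G_{j+1}$ averages over the orders of the first $t_{j+1}$ examples. Lemma~\ref{lem:split} thus gives
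\begin{equation}\label{eq:rev}
\E[\wR_j\mid\mathcal G_{j+1}]\le4M/n.
\end{equation}

To prove \eqref{eq:trunc}, let $\sigma=\max\{\tau,1/b\}$ and $W_j=1-e^{-\wR_j/\sigma}$. By \eqref{eq:fwd} and \eqref{eq:rev},
\[
\E[W_j\mid\mathcal F_{j-1}]\ge\frac{\min\{R_j,\sigma\}}{3\sigma},\qquad\E[W_j\mid\mathcal G_{j+1}]\le\frac{4M}{n\sigma}.
\]
Apply the second inequality of Lemma~\ref{lem:mart} forwards and the first backwards, both with $u=L$. With probability at least $1-\delta$,
\[
\frac1{3\sigma}\sum_j\min\{R_j,\tau\}\le2\sum_jW_j+2L\le\frac{16kM}{n\sigma}+4L.
\]
Multiplying by $3\sigma/k$ and using $\sigma/k\le\tau/k+8/(3n)$ gives \eqref{eq:trunc}.

To prove \eqref{eq:med}, take $\tau=6400(M\delta^{-3/k}+L)/n$, and call $j$ \emph{bad} if $R_j>\tau$. We claim that, with probability at least $1-\delta$, fewer than $5k/12$ indices are bad. If $k\ge48L$, then \eqref{eq:trunc} bounds the fraction of bad indices by $48/6400+1/4<5/12$.

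Suppose that $k<48L$. If $j$ is bad, then one of the events
\[
A_j=\{\wR_j>\tau/4\},\qquad B_j=\{R_j>\tau,\ \wR_j\le\tau/4\}
\]
occurs. By \eqref{eq:rev}, $\Pr[A_j\mid\mathcal G_{j+1}]\le16M/(n\tau)$. By \eqref{eq:fwd} with $\sigma=1/b$, $\Pr[B_j\mid\mathcal F_{j-1}]\le e^{-b\tau/4}$. By successive conditioning, each family of bounds multiplies over any fixed set of indices. A union bound over these sets gives
\begin{align*}
\Pr[\text{at least $k/3$ of the $A_j$ occur}]&\le2^k\Bigl(\frac{16M}{n\tau}\Bigr)^{k/3}\le50^{-k/3}\delta\le\delta/2,\\
\Pr[\text{at least $k/12$ of the $B_j$ occur}]&\le2^ke^{-kb\tau/48}\le e^{48L-50L}\le\delta/2.
\end{align*}
This proves the claim.

At any example, at least $k/2$ of the losses are as large as their median. On the event of the claim, more than $k/12$ of these belong to indices that are not bad. The median is then at most $(12/k)\sum_{j\text{ not bad}}\ell(h_j(X),Y)$, whose expectation is at most $12\tau$.
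\end{proof}

\subsection{Lower bound}

The hard predictor knows the target and usually reveals it. On a rare family of training sets, it withholds most of the labels in a region $U$ of size $N$. The leave-one-out bound limits how large this family can be. We must arrange that all $k$ calls fall in the family with probability about $(M/N)^{\kappa k}$.

Fix an integer $N$ with $\max\{M,k\}\le N\le n$, and let $U=\{1,\dots,N\}$. The marginal distribution gives mass $1/(32n)$ to each point of $U$ and the rest to the point $0$. The target $f$ is uniformly random on $U$ and zero elsewhere. The class is $\{f\}$ and the loss is the $0/1$ loss. We write $Q+x$ and $Q-x$ for adding and removing an element.

A \emph{rule} $E$ assigns to each $Q\subseteq U$ a set $E(Q)\subseteq U\setminus Q$ of withheld points. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
|\{x\in T:x\in E(T-x)\}|\le M\qquad\text{for every }T\subseteq U.
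\end{equation}
Given $E$ and $f$, define a predictor as follows. If the submitted sample is inconsistent with $f$, return the zero function. Otherwise, let $Q$ be the set of its instances that lie in $U$, and return $f$ with its values on $E(Q)$ replaced by zero.

This predictor is symmetric. Consider a realizable sample whose instances in $U$ form the set $T$. A leave-one-out mistake at $x$ requires that $x$ occur exactly once and that $x\in E(T-x)$. So an admissible rule gives leave-one-out error at most $M$ at every sample size.

We draw an admissible rule $E$ and a set $D\subseteq U$ at random, independently of $f$, $S$, and the random seed $\omega$ of the conversion. Let $Q_1,Q_2,\dots$ be the distinct sets that arise from consistent calls, in order of first appearance. Let $G$ be the event that $|D|\le N/4$ and
\begin{equation}\label{eq:G}
U\setminus E(Q_t)\subseteq D\cup Q_1\cup\dots\cup Q_t\qquad\text{for every }t.
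\end{equation}
On $G$, the answers show only labels on $D$ and labels that the conversion has itself submitted.

\begin{lemma}[Withheld labels cannot be recovered]\label{lem:hide}
The output $h$ satisfies
\[
\Pr\Bigl[R(h)>\frac N{256n}\Bigr]\ge\Pr[G]-(2^k+1)e^{-N/16}.
\]
\end{lemma}

\begin{proof}
The expected number of examples of $S$ in $U$ is $N/32$. By Lemma~\ref{lem:mart}, there are at most $N/4$ of them, except with probability $e^{-N/16}$.

Condition on $E$, $D$, $\omega$, $S$, and $f|_D$. Suppose that $|D|\le N/4$ and that at most $N/4$ examples lie in $U$. Let $V$ be the set of points of $U\setminus D$ absent from $S$. Then $|V|\ge N/2$, and $f|_V$ is still uniformly random.

For each string in $\{0,1\}^k$, simulate the conversion, letting the $i$-th bit declare whether the $i$-th call is consistent. Compute the answers from $E$, from $f|_D$, and from the labels submitted in the calls declared consistent so far. If a required label is missing or ambiguous, output the zero function. This produces a list of $2^k$ functions that does not depend on $f|_V$. On $G$, the correct string reproduces the actual run by \eqref{eq:G}, so $h$ is on the list.

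By Hoeffding's inequality, a fixed function errs on at most $N/8\le|V|/4$ points of $V$ with probability at most $e^{-|V|/8}\le e^{-N/16}$. A function with more than $N/8$ errors in $U$ has risk above $N/(256n)$. A union bound over the list completes the proof.
\end{proof}

It remains to make $G$ likely enough. When $k>M$, a conversion can submit $M+1$ sets of the form $T-x$ for a single $T$. By \eqref{eq:adm}, these cannot all withhold their missing point. For non-adaptive conversions, the exceptional set $D$ absorbs such conflicts. An adaptive conversion could locate $D$ and avoid it. In that case we assign random ranks, so that later calls give way to earlier ones.

\begin{lemma}[All calls can fail together]\label{lem:rule}
In each of cases (i)--(iii) of Theorem~\ref{thm:lower}, the law of $(E,D)$ can be chosen so that
\[
\Pr[G]\ge\Bigl(\frac{M}{33N}\Bigr)^{\kappa k}-e^{-N/16}.
\]
\end{lemma}

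\begin{proof}
We prove the bound for every fixed $(f,S,\omega)$. In cases (i) and (iii) we take $D=\emptyset$ and use a \emph{reference run}. In this run, calls with set $Q_t$ are answered by withholding a prescribed set $E_t$, which depends only on $Q_1,\dots,Q_t$. Inconsistent calls receive the zero function. The reference run is deterministic. If the random rule satisfies $E(Q_t)=E_t$ for all sets of the reference run, then the actual run coincides with it, by induction on the calls.

\medskip\noindent\emph{Case (i): $k\le M$.}
Let $\Sigma$ be a uniformly random $M$-element subset of $\mathbb Z_N$. Set $E(Q)=U\setminus Q$ if $\sum_{x\in Q}x\bmod N$ lies in $\Sigma$, and $E(Q)=\emptyset$ otherwise. For fixed $T$, the sets $T-x$ have distinct sums modulo $N$, so $E$ is admissible.

In the reference run take $E_t=U\setminus Q_t$. Then $G$ occurs whenever $\Sigma$ contains at most $k$ specified residues. This has probability at least
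\[
\frac{M(M-1)\cdots(M-k+1)}{N^k}\ge\frac{(M!)^{k/M}}{N^k}\ge\Bigl(\frac M{eN}\Bigr)^k.
\]

\medskip\noindent\emph{Case (ii): non-adaptive conversions.}
Let $s=\lceil32N/M\rceil\le33N/M$. Give each $x\in U$ an independent uniform pair $(a_x,c_x)\in\mathbb Z_s\times\{1,\dots,M\}$. Let $D$ be the set of points that share their pair with another point. Set $E(Q)=U\setminus(Q\cup D)$ if $\sum_{x\in Q}a_x=0$, and $E(Q)=\emptyset$ otherwise.

If $x\in E(T-x)$, then $x\notin D$ and $a_x=\sum_{y\in T}a_y$. For fixed $T$, such points have distinct values $c_x$. Hence $E$ is admissible.

The sets $Q_t$ do not depend on $E$. The vectors $a$ whose sum vanishes on every $Q_t$ form the kernel of a homomorphism from $\mathbb Z_s^N$ to a group of size at most $s^k$. So all these sums vanish with probability at least $s^{-k}$, and then \eqref{eq:G} holds.

Finally, reveal the pairs one at a time. Each repeats an earlier pair with conditional probability at most $N/(sM)\le1/32$. By Lemma~\ref{lem:mart}, there are at most $N/8$ repeats, except with probability $e^{-N/16}$. The size of $D$ is at most twice the number of repeats, so $\Pr[G]\ge s^{-k}-e^{-N/16}$.

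\medskip\noindent\emph{Case (iii): arbitrary conversions.}
Put
\[
B=\lceil M/4\rceil,\qquad r=\lceil k/B\rceil\le2N/B,\qquad p=\frac16\Bigl(\frac BN\Bigr)^2.
\]
Each $Q\subseteq U$ is independently \emph{marked} with probability $p$. A marked set receives an independent uniform \emph{rank} in $\{1,\dots,r\}$. The \emph{facets} of a set $T$ are the sets $T-y$ with $y\in T$. For $x\notin Q$, the \emph{rivals} of $Q$ at $x$ are the facets of $Q+x$ other than $Q$. Every such rival contains $x$.

If $Q$ is unmarked, let $E(Q)=\emptyset$. If $Q$ has rank $i$, let $E(Q)$ consist of those $x\in U\setminus Q$ at which at most $2B-2$ rivals have rank less than $i$, and at most $2B-2$ rivals have rank equal to $i$.

To check \eqref{eq:adm}, consider the facets $T-x$ with $x\in E(T-x)$, and take one of largest rank. All the others are its rivals and have no larger rank. So there are at most $1+2(2B-2)\le M$ such facets.

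In the reference run, assign to $Q_t$ the \emph{intended rank} $\lceil t/B\rceil$. Let $E_t$ consist of those $x\in U\setminus Q_t$ at which at most $2B-2$ rivals are sets $Q_j$ of smaller intended rank. This depends only on $Q_1,\dots,Q_t$. If $x\in U\setminus(Q_t\cup E_t)$, then some earlier $Q_j$ is a rival at $x$, and so $x\in Q_j$. Thus $G$ occurs whenever $E(Q_t)=E_t$ for all $t$.

Call $T\subseteq U$ \emph{touched} if some $Q_t$ is a facet of $T$, and \emph{crowded} if at least $B+1$ of the $Q_t$ are. There are at most $kN$ touched sets. Two distinct sets are facets of at most one common set, so there are at most $\binom k2/\binom{B+1}2\le k^2/B^2$ crowded sets. Call a marked set \emph{stray} if it is not one of the $Q_t$. Consider the following events:
\begin{enumerate}
\item[(1)] every $Q_t$ is marked and has its intended rank;
\item[(2)] every touched set has at most $B-1$ stray facets;
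\item[(3)] no crowded set has a stray facet.
\end{enumerate}
Together they imply $E(Q_t)=E_t$. To see this, fix $x\in U\setminus Q_t$. If $Q_t+x$ is not crowded, then at most $(B-1)+(B-1)$ rivals are marked, so $x$ lies in both $E(Q_t)$ and $E_t$. If $Q_t+x$ is crowded, then its marked facets are exactly those among the $Q_j$, with their intended ranks. At most $B-1$ rivals share the rank of $Q_t$, so the two membership conditions agree.

Event (1) has probability at least $(p/r)^k$. It is independent of (2) and (3), which involve only the marks of other sets. A given touched set violates (2) with probability at most
\[
\binom NBp^B\le\Bigl(\frac{eB}{6N}\Bigr)^B\le2^{-B}\,\frac BN\le\frac1{2N}.
\]
Event (3) requires at most $Nk^2/B^2$ specified sets to be unmarked. Harris's inequality \cite{Harris} states that, for independent bits, the probability of an intersection of decreasing events is at least the product of their probabilities. All conditions in (2) and (3) are decreasing in the marks. Using $1-p\ge e^{-2p}$ and $k\le N$, they hold together with probability at least
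\[
\Bigl(1-\frac1{2N}\Bigr)^{kN}(1-p)^{Nk^2/B^2}\ge2^{-k}e^{-k^2/(3N)}\ge4^{-k}.
\]
We conclude that
\[
\Pr[G]\ge\Bigl(\frac p{4r}\Bigr)^k\ge\Bigl(\frac{B^3}{48N^3}\Bigr)^k\ge\Bigl(\frac M{16N}\Bigr)^{3k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with cases (i)--(iii). It suffices to bound the failure probability for a random instance, since averaging then gives a fixed one. We use three instances. The first two are the classical ones; see \cite{EHKV}.

Take the class of all binary functions that vanish outside $\{1,\dots,M\}$, with a uniformly random target. Let the predictor output $1$ at $x$ exactly when $(x,1)$ is in the submitted sample. It satisfies both assumptions, and its answers carry no information about the target.

First, give mass $1/(2n)$ to each of the points $1,\dots,\min\{n,M\}$ and the rest to $0$. Each of these points is absent from $S$ with probability at least $1/2$. So the expected fraction of them that is misclassified is at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/7>\delta$, in which case $R(h)\ge\min\{n,M\}/(16n)$.

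Second, give mass $\min\{n,L\}/(6n)$ to the point $1$ and the rest to $0$. The point $1$ is absent from $S$ and misclassified with probability at least $e^{-L/3}/2=(\delta/16)^{1/3}>\delta$. In that case $R(h)\ge\min\{n,L\}/(6n)$.

Third, let
\[
N=\bigl\lfloor\min\{n,\ M\delta^{-1/(\kappa k)}/66\}\bigr\rfloor,
\]
and suppose that $N\ge100(M+L)$. Then $\delta^{-1/(\kappa k)}>e$, so $k\le L\le N$. Lemmas~\ref{lem:hide} and~\ref{lem:rule} give
\[
\Pr\Bigl[R(h)>\frac N{256n}\Bigr]\ge\Bigl(\frac M{33N}\Bigr)^{\kappa k}-(2^k+2)e^{-N/16}\ge2\delta-2e^{L}e^{-6-6L}>\delta.
\]
If instead $N<100(M+L)$, then $N\le100(\min\{n,M\}+\min\{n,L\})$, so one of the first two instances already gives risk $\Omega(N/n)$. Since
\[
\min\{n,\ M\delta^{-1/(\kappa k)}+L\}\le66(N+1)+\min\{n,L\},
\]
the instance with the largest bound proves (i)--(iii).

For (iv), we may assume $k>M$ by (i). Apply (i) with $k$ in place of $M$, and multiply the loss by $M/k$. The leave-one-out error becomes at most $M$. With probability greater than $\delta$, the risk is at least
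\[
\frac Mk\cdot c\min\Bigl\{1,\frac{k\delta^{-1/k}}n\Bigr\}=\frac{cM\delta^{-1/k}}n.
\]
Either this instance or the second instance above gives the claim.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:results}: Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:calls}]
Let $\rho=n\varepsilon/M\ge C$ and $k=\lceil2L/\log\rho\rceil$. For $C\ge64$, we have $M(2/\delta)^{1/k}\le M\sqrt\rho\le n\varepsilon/8$. Also $k\le\lceil L\rceil\le e^L$, so $\log(2k/\delta)\le2L\le n\varepsilon/8$. Theorem~\ref{thm:main}(a) gives the upper bound.

For the lower bound, take $C>1/c$, with $c$ from Theorem~\ref{thm:lower}. Since $\varepsilon<c$, case (iii) forces $\delta^{-1/(3k^*)}\le\rho/c\le\rho^2$. The claim follows because $\log(1/\delta)\ge3L/4$ for $\delta\le1/8$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:class} and~\ref{cor:reg}]
If a plurality vote is wrong, then at least half of the voters are wrong. Likewise, at least half of any list of real predictions are as far from the label as their median is. In both settings, the loss of the aggregate is at most $\med_j\ell(h_j(X),Y)$.

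If $k_0(M)<3n/4$, then $M\delta^{-3/k_0(M)}\le2M+L$, and \eqref{eq:med} gives the result. Otherwise $n=O(L)$, and the claimed bounds are trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oig}]
In the first two instances of the proof of Theorem~\ref{thm:lower}, the class has VC dimension $M$. The predictor orients each one-inclusion edge towards the label $0$, so all out-degrees are at most $M$.

In the third instance, replace $\{f\}$ by the class of functions that differ from $f$ on at most $M$ points. It has VC dimension $M$. On a finite set $V$ of instances, orient each edge towards its endpoint nearer to $f$, with one exception. The edge at $f$ in direction $x$ points away from $f$ when $f(x)=1$ and $x\in E((V\cap U)-x)$.

A vertex at distance $j\ge1$ from $f$ has out-degree at most $j\le M$. The vertex $f$ has out-degree at most $M$ by \eqref{eq:adm}. On samples labelled by $f$, this one-inclusion graph algorithm agrees with the predictor defined by $E$ and $f$. The conversion submits only such samples, so its run is unchanged.
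\end{proof}

\section{Proof of Lemma~\ref{lem:mart}: Martingale bounds}\label{app:mart}

By convexity, $e^w\le1+2w$ and $e^{-w}\le1-w/1.6$ for $w\in[0,1]$. Therefore
\[
\E[e^{W_j-2\mu_j}\mid\mathcal F_{j-1}]\le1\qquad\text{and}\qquad\E[e^{\mu_j/1.6-W_j}\mid\mathcal F_{j-1}]\le1.
\]
By successive conditioning, $\exp\sum_j(W_j-2\mu_j)$ and $\exp\sum_j(\mu_j/1.6-W_j)$ both have expectation at most one. Markov's inequality gives the two claims. \qed

\end{document}
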